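\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\one}{\mathbf 1}

\title{The Price of Storing Fewer Vectors: Order-Optimal Rates of Stationary Splitting Schemes for Convex Quadratics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how the speed of a stationary splitting scheme depends on the number of vectors it stores. We minimize a sum of $n$ quadratics with Hessians between $\mu I$ and $LI$, where $\kappa=L/\mu\ge2$. An iteration may use $q$ rounds of gradient and proximal evaluations with any fixed step sizes and coefficients, and the iterates must converge to a unique fixed point that yields the minimizer. For $n\ge3$ and one stored vector, the best worst-case convergence factor is $1-\Theta(\min\{1,q^2/\kappa\})$. Gradient steps alone attain this order, so the $\sqrt\kappa$ rate of two-operator splitting has no single-vector extension to three operators at fixed $q$. We also find the price of being safe on stiff problems. With between $2$ and $n-2$ vectors, the best factor on the problem whose Hessians all equal $\mu I$ is $1-\Theta(\min\{1,q/\sqrt\kappa\})$, with constants depending on the memory. With $n-1$ vectors and $q\ge2$ it is zero. Finally, if two of three terms have no curvature bound, a single-vector scheme with $q$ sequential evaluations of the $L$-smooth term has effective step size at most $2q^2/L$. No nonexpansiveness is assumed.
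\end{abstract}

\section{Introduction}

A splitting method minimizes a sum by working on one term at a time. A proximal step usually costs more than a gradient step, and two benefits are expected in return. One is robustness: the step size should not have to shrink when a term becomes stiff. The other is speed: a well-chosen step size should beat gradient descent.

For two terms, the methods of Peaceman--Rachford \cite{PR} and Douglas--Rachford \cite{DR} offer both benefits while storing one vector. On strongly convex smooth problems they converge for every step size, and a tuned step size gives the factor $1-\Theta(1/\sqrt\kappa)$, compared with $1-\Theta(1/\kappa)$ for gradient descent \cite{LM}. Lions and Mercier already noted the difficulty of three terms. For
\begin{equation}\label{three}
\min_x\ d_1(x)+d_2(x)+d_3(x)
\end{equation}
with $\nabla d_2$ being $L$-Lipschitz, the Davis--Yin splitting \cite{DY} stores one vector but needs $\gamma<2/L$. Starting from the dual form of three-block ADMM, Anshika, Li, Ghosh and Zhang \cite{ALGZ} added a proximal step for the smooth term:
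\begin{equation}\label{algz}
\begin{aligned}
x^k&=\prox_{\gamma d_3}(z^k),\\
p^k&=\prox_{\gamma d_1}\big(2x^k-z^k-\gamma\nabla d_2(x^k)\big),\\
v^k&=\prox_{\gamma d_2}\big(p^k+\gamma\nabla d_2(x^k)\big),\\
z^{k+1}&=z^k+v^k-x^k.
\end{aligned}
\end{equation}
They observed convergence for step sizes as large as $40/L$, and proved it for all $\gamma>0$ under an orthogonality assumption. Their scheme raises a general question. If every term may be accessed through both its gradient and its proximal mapping, how much robustness and speed can be recovered without storing more vectors?

The known bounds on the number of stored vectors, also called the lifting, do not answer this question. Ryu \cite{Ryu} proved that three operators need two vectors when only resolvents are used. Malitsky and Tam \cite{MT} proved that $n$ operators need $n-1$ vectors when each resolvent is used once. Morin, Banert and Giselsson \cite{MBG} allowed forward evaluations, again with one evaluation per operator; see also \cite{ACGN}. These bounds concern the possibility of encoding solutions as fixed points. The scheme \eqref{algz} and its multi-operator version in \cite{ALGZ} do encode solutions with one vector, so any obstruction has to come from the dynamics. On the side of rates, the lower bounds of Woodworth and Srebro \cite{WS} allow proximal oracles, but they place no limit on memory and are of order $\sqrt\kappa$. Arjevani, Shalev-Shwartz and Shamir \cite{ASS} relate memory to rate through characteristic polynomials, for stationary methods acting on a single quadratic.

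In this paper we consider stationary schemes for $n$ quadratic terms with Hessians between $\mu I$ and $LI$. A scheme stores $\ell$ vectors and performs $q$ rounds of evaluations per iteration, with any finite number of evaluations in a round. Its coefficients are fixed, though they may be tuned to $\mu$ and $L$. On every problem of the class it must converge to a unique fixed point that yields the minimizer. Let $\rho_*$ be its worst-case convergence factor, which measures speed. Let $\rho_0$ be its factor when all Hessians equal $\mu I$. This measures robustness, since it shows how much an easy problem is slowed down by the need to be safe on stiff ones. For $q\ge2$ and $\kappa=L/\mu\ge2$, Theorem \ref{main} gives the following orders, each capped at $1$.
\begin{center}
\begin{tabular}{lccl}
\toprule
Memory & Best $1-\rho_*$ & Best $1-\rho_0$ & Attained by\\
\midrule
$\ell=1$, $n\ge3$ & $q^2/\kappa$ & $q^2/\kappa$ & Chebyshev gradient steps\\
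$2\le\ell\le n-2$ & $q/\sqrt\kappa$ & $q/\sqrt\kappa$ & heavy ball method\\
$\ell\ge n-1$ & $q/\sqrt\kappa$ & $1$ & lifted Peaceman--Rachford\\
\bottomrule
\end{tabular}
\end{center}
The constants are absolute, except that the upper bound on $1-\rho_0$ in the second row depends on $\ell$.

The main contribution is the pair of bounds on $\rho_0$ in the first two rows. The matching methods are classical and use no proximal mapping. Thus, with fewer than $n-1$ vectors, proximal steps improve neither measure by more than a factor independent of $q$ and $\kappa$. In particular, for fixed $q$, the best single-vector scheme needs order $\sqrt\kappa$ iterations per digit for two terms and order $\kappa$ for three.

For \eqref{three} with no curvature bound on $d_1$ and $d_3$, we prove more. The effective step size of a stationary single-vector scheme is at most $2q^2/L$, where $q$ now counts only sequential evaluations of $d_2$ (Theorem \ref{cfl}). Davis--Yin splitting shows that this is sharp for $q=1$. We also obtain a bound for preconditioners built from solvers for the individual terms.

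The lower bounds come from one family of problems in dimension $\ell+2$. We let its parameter depend analytically on the spectral variable and count the zeros of a determinant. Stability allows $\ell(\ell+2)$ zeros, whereas a scheme that is too fast would produce $(\ell+1)^2$. The use of analytic interpolation to limit a stability margin is borrowed from robust control \cite{Tan}.

Section \ref{sec:basic} collects notation and polynomial inequalities. Section \ref{sec:schemes} defines the schemes and the test problems, and Section \ref{sec:rates} proves the rates. Section \ref{sec:composite} treats terms without a curvature bound. Further applications are in Section \ref{sec:apps}, and Section \ref{sec:end} discusses what remains open.

\section{Basic Notation and Fundamental Results}\label{sec:basic}

The following notation is used.
\begin{enumerate}[$\bullet$]
\item $\rho(M)$ is the spectral radius of a square matrix $M$.
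\item $e_1,\dots,e_m$ is the standard basis of $\C^m$, and $\one=e_1+\dots+e_m$.
\item $\prox_{tf}(u)$ is the minimizer of $f(x)+\frac1{2t}\|x-u\|^2$.
\end{enumerate}
A \emph{quadratic problem} is
\begin{equation}\label{quad}
\min_{x\in\R^N}\ \sum_{i=1}^n d_i(x),\qquad d_i(x)=\tfrac12\langle x,A_ix\rangle-\langle b_i,x\rangle,
\end{equation}
where the $A_i$ are symmetric positive semidefinite and $S=A_1+\dots+A_n$ is invertible. For $0<\mu<L$, the class $\mathcal Q_n(\mu,L)$ consists of all such problems, in all dimensions, with $\mu I\preceq A_i\preceq LI$ for every $i$. We write $\kappa=L/\mu$.

We need two classical inequalities for a polynomial $f$ of degree at most $D$; see \cite{BE}. \emph{Markov's inequality} states, for real $f$, that
\[
\max_{[0,L]}|f'|\le\frac{2D^2}{L}\max_{[0,L]}|f|.
\]
\emph{Bernstein's lemma} states that $|f(s)|\le|w|^D\max_{[0,1]}|f|$ whenever $1-2s=(w+w^{-1})/2$ and $|w|\ge1$. In that situation $2\sqrt{|s|}=|w-1|/|w|^{1/2}\ge|w|^{1/2}-|w|^{-1/2}\ge\log|w|$, so
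\begin{equation}\label{bernstein}
|f(s)|\le e^{2D\sqrt{|s|}}\max_{[0,1]}|f|\qquad\text{for all }s\in\C.
\end{equation}
The same estimate holds for spectral radii, with no assumption on norms.

\begin{lem}\label{growth}
Let $T(s)$ be a square matrix polynomial of degree at most $q$. If $\rho(T(s))\le\bar\rho$ for $0<s<1$, then $\rho(T(s))\le\bar\rho\,e^{2q\sqrt{|s|}}$ for all $s\in\C$.
\end{lem}
\begin{proof}
Let $\nu$ be the size of the matrix. The polynomial $\tr T(s)^k$ has degree at most $kq$ and is bounded by $\nu\bar\rho^{\,k}$ on $[0,1]$. By \eqref{bernstein},
\[
|\tr T(s)^k|\le\nu\bar\rho^{\,k}e^{2kq\sqrt{|s|}}.
\]
For any matrix $M$ with eigenvalues $\lambda_j$, the series $\sum_ku^k\tr M^k=\sum_j(1-\lambda_ju)^{-1}$ has radius of convergence $1/\rho(M)$. Hence $\rho(M)=\limsup_k|\tr M^k|^{1/k}$, and the claim follows.
\end{proof}

\section{Splitting Schemes with Limited Memory}\label{sec:schemes}

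\subsection{A general class of schemes}

A \emph{procedure} with inputs $z_1,\dots,z_\ell\in\R^N$ makes finitely many evaluations
\[
y_j=\nabla d_{i_j}(u_j)\qquad\text{or}\qquad y_j=\prox_{t_jd_{i_j}}(u_j),\quad t_j>0,
\]
where $u_j$ is a linear combination of the inputs and of $y_1,\dots,y_{j-1}$. Its outputs are linear combinations of the inputs and the $y_j$. The indices, step sizes and real coefficients are fixed. They may depend on the class of problems, but not on the individual problem.

A \emph{chain} is a sequence of evaluations in which each result enters the argument of the next with a nonzero coefficient. The \emph{depth} is the largest length of a chain. It is the number of rounds needed when independent evaluations run in parallel.

\begin{defn}\label{def}
A \emph{scheme with memory $\ell$} is an iteration in which $z^{k+1}$ is obtained from $z^k$ by one fixed procedure with $\ell$ inputs and $\ell$ outputs. The depth of the scheme is the depth of this procedure. A scheme also has a \emph{readout}, which is a procedure of any depth with $\ell$ inputs and one output.

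The scheme \emph{solves} a class of quadratic problems if, on each problem of the class, $z^k$ converges to a limit independent of $z^0$, and the readout of this limit is the minimizer.
\end{defn}

On \eqref{quad}, an evaluation has the form
\begin{equation}\label{call}
y=\varphi(A_i)u+\psi(A_i)b_i,
\end{equation}
where $(\varphi(a),\psi(a))$ is $(a,-1)$ or $(\frac1{1+ta},\frac t{1+ta})$. Take $b_1=b$ and $b_i=0$ for $i>1$. The iteration becomes $z^{k+1}=Tz^k+Wb$ and the readout becomes $Uz+Vb$, with matrices depending on $A_1,\dots,A_n$. If the scheme solves the problem for every $b$, then
\begin{equation}\label{solve}
\rho(T)<1,\qquad V+U(I-T)^{-1}W=S^{-1}.
\end{equation}
Let $T_0\in\R^{\ell\times\ell}$ be the matrix $T$ for $N=1$ and $A_1=\dots=A_n=\mu$. The two convergence factors are
\[
\rho_0=\rho(T_0),\qquad\rho_*=\sup_{\mathcal Q_n(\mu,L)}\rho(T).
\]
They satisfy $\rho_0\le\rho_*$.

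\subsection{Existing splitting schemes}

Definition \ref{def} covers the following methods, with any constant relaxation.
\begin{enumerate}
\item Douglas--Rachford and Peaceman--Rachford splitting have $n=2$, memory $1$ and depth $2$.
\item Davis--Yin splitting is \eqref{algz} with $v^k$ replaced by $p^k$. It has memory $1$ and depth $3$. The Forward-Douglas--Rachford-Forward method \cite{RV} has memory $1$ and depth $4$.
\item The scheme \eqref{algz} has memory $1$ and depth $4$. For $b_i=0$ it gives $(I+\gamma A_1)(p^k-x^k)=-\gamma Sx^k$ and $(I+\gamma A_2)(v^k-x^k)=p^k-x^k$. Therefore
\begin{equation}\label{factor}
I-T=\gamma(I+\gamma A_2)^{-1}(I+\gamma A_1)^{-1}S(I+\gamma A_3)^{-1}.
\end{equation}
On quadratics it is thus the three-term alternating direction scheme of \cite{DR}, whose stability on scalar test equations is studied in \cite{Hun}.
\item The methods of \cite{Ryu,MT,Cam} have memory $n-1$.
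\end{enumerate}

\subsection{A family of test problems}\label{sec:family}

For $m\ge2$ and $s\in\C$, define
\[
P_j(s)=e_j\big(se_j+(1-s)\one\big)^\top\quad(1\le j\le m),\qquad
\mathcal N=\{v\in\C^m:\one^\top v=0\}.
\]

\begin{lem}\label{family}
Each $P_j(s)$ is idempotent, and the following hold.
\begin{enumerate}[(i)]
\item $P_j(s)v=sv_je_j$ for $v\in\mathcal N$.
\item If $s_1,\dots,s_m\in(0,1)$, one real similarity turns all of $P_1(s_1),\dots,P_m(s_m)$ into orthogonal projections.
\end{enumerate}
\end{lem}
\begin{proof}
The $j$th entry of $se_j+(1-s)\one$ is $1$, which gives idempotence. Part (i) is immediate. For (ii), put $r_j=s_je_j+(1-s_j)\one$ and
\[
H=\one\one^\top+\diag\Big(\frac{s_j}{1-s_j}\Big)\succ0.
\]
Then $He_j=r_j/(1-s_j)$, so $HP_j(s_j)=r_jr_j^\top/(1-s_j)$ is symmetric. Hence $H^{1/2}P_j(s_j)H^{-1/2}$ is symmetric and idempotent.
\end{proof}

We will take each $A_i$ of the form $\alpha I+\Delta P$, where $\alpha,\Delta\ge0$ and $P$ is one of these idempotents. Then
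\[
\varphi(\alpha I+\Delta P)=\varphi(\alpha)I+\big(\varphi(\alpha+\Delta)-\varphi(\alpha)\big)P,
\]
and likewise for $\psi$. Induction over the evaluations gives
\begin{equation}\label{words}
T=\sum_w C_w\otimes w(P_1,\dots,P_m),\qquad C_w\in\R^{\ell\times\ell}.
\end{equation}
Here each word $w$ takes at most one letter from each evaluation of some chain, so its length is at most the depth. The $C_w$ do not depend on the parameters $s_j$. The coefficient of the empty word is the matrix $T$ of the scalar problem in which each $A_i$ equals its $\alpha$.

The matrices $U,V,W$ have expansions of the same kind, so all four are polynomial in the $s_j$. Moreover, \eqref{solve} is unchanged by a simultaneous similarity of the $P_j$. By Lemma \ref{family}(ii), we may therefore treat the $P_j(s_j)$ as orthogonal projections whenever all $s_j\in(0,1)$.

\section{Convergence Rates of Schemes with Limited Memory}\label{sec:rates}

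The first lemma shows that a kernel of $S$ forces an equally large kernel of $I-T$, even at parameter values outside the problem class.

\begin{lem}\label{kernel}
Let $S,T,U,V,W$ be matrix polynomials in $s$ that satisfy \eqref{solve} on a nonempty open real interval. Suppose that $S(s)v=c(s-s_0)v$ for all $s$ and all $v$ in a subspace $\mathcal V$, where $c\ne0$. Then
\[
\dim\ker(I-T(s_0))\ge\dim\mathcal V.
\]
\end{lem}
\begin{proof}
For $v\in\mathcal V$, the identity
\[
v=c(s-s_0)\big(V+U(I-T)^{-1}W\big)v
\]
holds on the interval. Both sides are rational in $s$, so it holds in a punctured neighborhood of $s_0$. Let $k=\dim\ker(I-T(s_0))$, and choose a constant matrix $J$ of rank $k$ such that $I-T(s_0)+J$ is invertible. The matrix
\[
(I-T)^{-1}-(I-T+J)^{-1}=(I-T)^{-1}J(I-T+J)^{-1}
\]
has rank at most $k$. Consequently
\[
v=c(s-s_0)\big(V+U(I-T+J)^{-1}W\big)v+Z(s)v\qquad(v\in\mathcal V),
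\]
where $Z(s)$ has rank at most $k$. The first operator on the right tends to zero as $s\to s_0$. Thus $Z(s)$ is injective on $\mathcal V$ for $s$ near $s_0$, and $k\ge\dim\mathcal V$.
\end{proof}

The next lemma is where the limit on memory enters.

\begin{lem}[Counting lemma]\label{count}
Let $T(s)$ be a matrix polynomial of degree at most $q\ge1$ acting on $\C^\ell\otimes\C^{\ell+2}$. Let $\mathcal N\subset\C^{\ell+2}$ have dimension $\ell+1$, and let $T_0\in\C^{\ell\times\ell}$ have eigenvalues $\lambda_1,\dots,\lambda_\ell$, listed with multiplicity. Assume that
\begin{enumerate}[(a)]
\item $\rho(T(s))\le1$ for $0<s<1$;
\item $T(0)$ agrees with $T_0\otimes I$ on $\C^\ell\otimes\mathcal N$;
\item $\dim\ker(\zeta_*I-T(-\varepsilon))\ge\ell+1$ for some $\varepsilon>0$ and $|\zeta_*|\le1$.
\end{enumerate}
Then, for every $R>1$,
\begin{equation}\label{master}
\prod_{j=1}^\ell\frac{R\,|\zeta_*-\lambda_j|}{|R^2-\overline{\lambda_j}\zeta_*|}\le\frac{4q^2\varepsilon}{(\log R)^2}.
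\end{equation}
\end{lem}
\begin{proof}
Lemma \ref{growth} gives $\rho(T(0))\le1$, so $|\lambda_j|\le1$ by (b). The Blaschke product
\[
B(\zeta)=\prod_{j=1}^\ell\frac{R(\zeta-\lambda_j)}{R^2-\overline{\lambda_j}\zeta}
\]
is analytic on $|\zeta|\le R$ and has modulus $1$ on $|\zeta|=R$. The left side of \eqref{master} is $|B(\zeta_*)|$. Suppose that \eqref{master} fails. Then $\zeta_*$ differs from every $\lambda_j$, and we can define
\[
s(\zeta)=-\varepsilon\frac{B(\zeta)}{B(\zeta_*)},\qquad
f_\theta(\zeta)=\det\big(\zeta I-T(\theta s(\zeta))\big)\quad(0\le\theta\le1).
\]

\emph{The total number of zeros.} On $|\zeta|=R$ we have $|s(\zeta)|<(\log R)^2/(4q^2)$. By Lemma \ref{growth}, $\rho(T(\theta s(\zeta)))<R$ there, so no $f_\theta$ vanishes on this circle. By the argument principle, $f_1$ and $f_0$ have the same number of zeros in $|\zeta|<R$. As $f_0$ is the characteristic polynomial of $T(0)$, this number is $\ell(\ell+2)$.

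\emph{Zeros at the $\lambda_j$.} Let $E$ be the inclusion of $\C^\ell\otimes\mathcal N$ into the whole space. By (b), $T(s)E=E(T_0\otimes I)+sG(s)$ for a matrix polynomial $G$. Hence
\[
\big(\zeta I-T(s(\zeta))\big)E
=\Big[E-G(s(\zeta))\big(s(\zeta)(\zeta I-T_0)^{-1}\otimes I\big)\Big]\big((\zeta I-T_0)\otimes I\big).
\]
The bracket is analytic on the disc, because $s(\zeta)$ is an analytic multiple of $\det(\zeta I-T_0)$. Extend a basis of $\C^\ell\otimes\mathcal N$ to the whole space and take determinants. This shows that $f_1$ is an analytic multiple of $\det(\zeta I-T_0)^{\ell+1}$, which accounts for $\ell(\ell+1)$ zeros.

\emph{Zeros at $\zeta_*$.} We have $s(\zeta_*)=-\varepsilon$. By (c), in a suitable basis $\ell+1$ columns of $\zeta I-T(s(\zeta))$ vanish at $\zeta_*$. So $f_1$ has a zero of order at least $\ell+1$ there.

We have found at least $(\ell+1)^2=\ell(\ell+2)+1$ zeros, a contradiction.
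\end{proof}

\begin{thm}[Lower bounds]\label{lower}
Let $n\ge2$. Suppose that a scheme with memory $\ell$ and depth at most $q\ge1$ solves $\mathcal Q_n(\mu,L)$.
\begin{enumerate}[(i)]
\item If $\ell=1$ and $n\ge3$, then $\displaystyle 1-\rho_*\le1-\rho_0\le\frac{40q^2}{\kappa-1}$.
\item If $\ell\le n-2$, then $\displaystyle 1-\rho_0\le7\ell q\sqrt{\frac{2\ell+3}{\kappa-1}}$.
\item For every $\ell$, $\displaystyle 1-\rho_*\le2q\sqrt{\frac3{\kappa-1}}$.
\end{enumerate}
Parts (i) and (ii) require only that the scheme solve the problems of dimension $\ell+2$.
\end{thm}
\begin{proof}
Fix $m$ with $2\le m\le n$ and put $g=\lfloor n/m\rfloor$. For each $j=1,\dots,m$, give $g$ of the terms the matrix $\mu I+(L-\mu)P_j(s)$. Give the remaining terms the matrix $\mu I$. By Section \ref{sec:family}, $T(s)$ has degree at most $q$, and \eqref{solve} holds for $0<s<1$.

By Lemma \ref{family}(i), every $P_j(0)$ vanishes on $\mathcal N$. So \eqref{words} shows that $T(0)$ agrees with $T_0\otimes I$ on $\C^\ell\otimes\mathcal N$. The same lemma gives
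\begin{equation}\label{eps}
S(s)v=g(L-\mu)(s+\varepsilon)v\quad(v\in\mathcal N),\qquad
\varepsilon=\frac n{g(\kappa-1)}\le\frac{2m-1}{\kappa-1},
\end{equation}
where we used $n\le gm+m-1$. Lemma \ref{kernel} now yields $\dim\ker(I-T(-\varepsilon))\ge m-1$. If $\ell\le n-2$, we may take $m=\ell+2$, and then \eqref{master} holds with $\zeta_*=1$.

(i) Here $T_0$ is a number $\lambda\in(-1,1)$. Taking $R=e^2$ in \eqref{master} gives
\[
1-|\lambda|\le1-\lambda\le(e^2+e^{-2})q^2\varepsilon\le8q^2\varepsilon,
\]
and $\varepsilon\le5/(\kappa-1)$.

(ii) Put $\delta=1-\rho_0\in(0,1]$ and $R=e^{\delta/\ell}$. For $a,b$ in the open unit disc,
\[
\frac{|a-b|}{|1-\bar ba|}\ge\frac{|a|-|b|}{1-|a||b|}.
\]
Apply this with $a=1/R$ and $b=\lambda_j/R$. Since $|\lambda_j|\le1-\delta$ and $\sinh u\le1.2u$ on $[0,1]$,
\[
\frac{R|1-\lambda_j|}{|R^2-\overline{\lambda_j}|}
\ge\frac{R\delta}{R^2-1+\delta}
\ge\frac\delta{2\sinh(\delta/\ell)+\delta}
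\ge\frac1{1+2.4/\ell}.
\]
Thus \eqref{master} gives $e^{-2.4}\le4q^2\varepsilon\ell^2/\delta^2$. It follows that $\delta\le2e^{1.2}\ell q\sqrt\varepsilon\le7\ell q\sqrt\varepsilon$, and $\varepsilon\le(2\ell+3)/(\kappa-1)$.

(iii) Take $m=2$. Then $1$ is an eigenvalue of $T(-\varepsilon)$, so Lemma \ref{growth} gives $1\le\rho_*e^{2q\sqrt\varepsilon}$. Hence $1-\rho_*\le2q\sqrt\varepsilon$, with $\varepsilon\le3/(\kappa-1)$.
\end{proof}

Part (iii) is the form that the familiar $\sqrt\kappa$ oracle bound \cite{WS} takes in this model. Next we check that classical methods match all three parts.

\begin{prop}\label{upper}
Let $n\ge2$ and $r=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Each of the following is achieved by some scheme of depth at most $q$ that solves $\mathcal Q_n(\mu,L)$.
\begin{enumerate}[(i)]
\item Memory $1$, gradients only, and $\rho_*\le(1+2q^2/\kappa)^{-1}$.
\item Memory $2$, gradients only, and $\rho_*=r^q$.
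\item For $q\ge2$: memory $n-1$ and $\rho_*\le r^{\lfloor q/2\rfloor}$.
\item For $q\ge2$: memory $n-1$ and $\rho_0=0$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) Let $c_q$ be the Chebyshev polynomial of degree $q$, and let $a_1,\dots,a_q$ be its zeros mapped affinely to $[\mu,L]$. Following Young \cite{You}, take $q$ gradient steps on $\sum_id_i$ with step sizes $1/(na_j)$. The spectrum of $S/n$ lies in $[\mu,L]$, so $\rho_*\le1/c_q(1+\frac2{\kappa-1})$. Now use $c_q(1+u)\ge1+q^2u$ for $u\ge0$.

(ii) Take $q$ steps of Polyak's heavy ball method \cite{Pol}, with momentum $r^2$ and step size $\alpha=4/(n(\sqrt L+\sqrt\mu)^2)$. An eigenvalue $a$ of $S$ gives the one-step characteristic polynomial $\zeta^2-(1+r^2-\alpha a)\zeta+r^2$. Since $|1+r^2-\alpha a|\le2r$, both roots have modulus $r$.

(iii) and (iv) Use Peaceman--Rachford splitting on Campoy's reduced product space \cite{Cam}:
\[
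w=\prox_{\frac t{n-1}d_n}\Big(\frac1{n-1}\sum_{i<n}z_i\Big),\qquad
z_i^+=z_i+2\big(\prox_{td_i}(2w-z_i)-w\big)\quad(i<n).
\]
The depth is $2$, and the readout is $w$. At a fixed point, $t\nabla d_i(w)=w-z_i$ for $i<n$ and $t\nabla d_n(w)=\sum_{i<n}(z_i-w)$, so $w$ is the minimizer.

The linear part of $z\mapsto(2w-z_i)_{i<n}$ is symmetric with spectrum in $[-1,1]$. The matrix $T$ is this map followed by the block diagonal matrix with blocks $(I-tA_i)(I+tA_i)^{-1}$. Therefore
\[
\|T\|\le\max_{\mu\le a\le L}\frac{|1-ta|}{1+ta}<1.
\]
For $t=1/\sqrt{\mu L}$ the maximum is $r$, and $\lfloor q/2\rfloor$ repetitions give (iii). For $t=1/\mu$ we have $T_0=0$, which gives (iv).
\end{proof}

\begin{thm}[Optimal orders]\label{main}
Let $n\ge2$, $\ell\ge1$, $q\ge2$ and $\kappa\ge2$. Let $\delta_*$ and $\delta_0$ be the suprema of $1-\rho_*$ and $1-\rho_0$ over all schemes with memory $\ell$ and depth at most $q$ that solve $\mathcal Q_n(\mu,L)$.
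\begin{enumerate}[(i)]
\item If $\ell=1$ and $n\ge3$, then $\delta_*\asymp\delta_0\asymp\min\{1,q^2/\kappa\}$.
\item If $2\le\ell\le n-2$, then $\delta_*\asymp\min\{1,q/\sqrt\kappa\}$ and $\delta_0\asymp_\ell\min\{1,q/\sqrt\kappa\}$.
\item If $\ell\ge n-1$, then $\delta_*\asymp\min\{1,q/\sqrt\kappa\}$ and $\delta_0=1$.
\end{enumerate}
Here $\asymp$ means equality up to absolute constant factors, and $\asymp_\ell$ allows the factors to depend on $\ell$ only.
\end{thm}
\begin{proof}
We have $\delta_*\le\delta_0\le1$ and $\kappa-1\ge\kappa/2$, so the upper estimates follow from Theorem \ref{lower}. The memory of a scheme can be increased, without changing its convergence factors, by adding vectors that are reset to zero. The lower estimates then follow from Proposition \ref{upper}, together with $r\le e^{-2/\sqrt\kappa}$ and $\lfloor q/2\rfloor\ge q/3$.
\end{proof}

\begin{rem}
The slowdown occurs at every scale. A scheme that solves $\mathcal Q_n(\mu,L)$ also solves $\mathcal Q_n(a,L)$ for $\mu\le a<L$. So Theorem \ref{lower}(i) and (ii) bound its factor on the problem $A_1=\dots=A_n=aI$, with $L/a$ in place of $\kappa$.
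\end{rem}

\section{Application to composite convex minimization problems}\label{sec:composite}

We now allow some terms to have no curvature bound. Any scheme intended for nonsmooth convex terms must handle this case.

\subsection{A step size bound for three operators}

Let $\mathcal P(L)$ be the class of quadratic problems with $n=3$, arbitrary $A_1,A_3\succeq0$, and $0\prec A_2\preceq LI$. For a scheme with memory $1$, let $\tau(\mu)$ be the number $T$ for the scalar problem $(A_1,A_2,A_3)=(0,\mu,0)$. Define the \emph{effective step size}
\[
\gamma_{\rm eff}=\limsup_{\mu\downarrow0}\frac{1-\tau(\mu)}\mu.
\]
Davis--Yin splitting has $\tau(\mu)=1-\gamma\mu$, and \eqref{algz} has $\tau(\mu)=1/(1+\gamma\mu)$. In both cases $\gamma_{\rm eff}=\gamma$. Relaxation by a factor $\theta$ multiplies $\gamma_{\rm eff}$ by $\theta$.

\begin{thm}\label{cfl}
Suppose that a scheme with memory $1$ solves the problems of $\mathcal P(L)$ in dimension $3$, and that each chain of its iteration contains at most $q$ gradient or proximal evaluations of $d_2$. The terms $d_1$ and $d_3$ may be evaluated any finite number of times. Then, for each $\mu\in(0,L)$, there is a real polynomial $\pi$ of degree at most $q$ with
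\[
\pi(0)=1,\qquad\pi(\mu)=\tau(\mu),\qquad|\pi|\le1\text{ on }[\mu,L].
\]
Consequently $\gamma_{\rm eff}\le2q^2/L$.
\end{thm}
\begin{proof}
Write $\tau=\tau(\mu)\in(-1,1)$ and $\varepsilon=\mu/(L-\mu)$. With $m=3$ and $K>0$, take
\[
A_1=KP_1(y),\qquad A_2=\mu I+(L-\mu)P_2(s),\qquad A_3=KP_3(y).
\]
Then \eqref{solve} holds for $s,y\in(0,1)$. Let $\chi_K(\zeta;s,y)=\det(\zeta I-T)$, a monic cubic in $\zeta$, and put $v=e_1-e_3$. Lemma \ref{family}(i) gives four facts.
\begin{enumerate}[(a)]
\item $\chi_K(\tau;s,0)=0$ for all $s$. Indeed $P_1(0)$, $P_2(s)$ and $P_3(0)$ annihilate $v$, so $Tv=\tau v$ by \eqref{words}.
\item $\chi_K(\,\cdot\,;0,0)$ has at least a double root at $\tau$, since all $P_j(0)$ annihilate $\mathcal N$.
\item $\chi_K(1;s,-\mu/K)=0$ for $0<s<1$. This is Lemma \ref{kernel} in the variable $y$, because $Sv=(\mu+Ky)v$.
\item $\chi_K(\,\cdot\,;-\varepsilon,-\mu/K)$ has at least a double root at $1$. This is Lemma \ref{kernel} along the line $s=\sigma/(L-\mu)$, $y=\sigma/K$, on which $S$ acts on $\mathcal N$ as multiplication by $\mu+\sigma$.
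\end{enumerate}
The coefficients of $\chi_K$ are real polynomials in $(s,y)$ with degrees bounded independently of $K$. On $[0,1]^2$ all roots have modulus at most $1$, so these coefficients are bounded by $3$ there. Hence they converge, as polynomials, along a sequence $K\to\infty$. Let $\chi(\zeta;s)$ be the limit of $\chi_K$, evaluated at $y=0$.

By (a), (c) and $\tau\ne1$,
\[
\chi(\zeta;s)=(\zeta-\tau)(\zeta-1)(\zeta-p(s)).
\]
Here $p(s)+\tau+1$ is the limit of $\tr T$ at $y=0$. Every word in \eqref{words} contains at most $q$ letters $P_2$, so $p$ is a real polynomial of degree at most $q$. Facts (b) and (d) give $p(0)=\tau$ and $p(-\varepsilon)=1$. Continuity of roots gives $|p|\le1$ on $[0,1]$. The polynomial $\pi(a)=p\big((a-\mu)/(L-\mu)\big)$ therefore has the stated properties.

By \eqref{bernstein}, $|\pi|\le e^{2q\sqrt\varepsilon}$ on $[0,L]$. Markov's inequality yields
\[
\frac{1-\tau(\mu)}\mu=\frac{\pi(0)-\pi(\mu)}\mu\le\frac{2q^2}Le^{2q\sqrt\varepsilon}.
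\]
Letting $\mu\downarrow0$ completes the proof.
\end{proof}

\begin{rem}
The number $2q^2/L$ is the classical stability limit of explicit Runge--Kutta methods with $q$ stages \cite{HW}. The theorem imposes it on schemes that treat every term implicitly. For $q=1$ it is sharp, since Davis--Yin splitting solves $\mathcal P(L)$ for all $\gamma<2/L$ \cite{DY}. In particular, additional evaluations of $d_1$ and $d_3$ cannot enlarge the effective step size of that method.
\end{rem}

\begin{cor}
If $\gamma>8/L$, the scheme \eqref{algz} fails to converge from some starting point on a problem of $\mathcal P(L)$ in dimension $3$.
\end{cor}
\begin{proof}
By \eqref{factor} the fixed point is unique, and $\prox_{\gamma d_3}$ maps it to the minimizer. Theorem \ref{cfl} with $q=2$ therefore gives a problem with $\rho(T)\ge1$. A convergent sequence of iterates must tend to the fixed point, and this cannot happen for all starting points.
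\end{proof}

\subsection{Multi-operator splitting schemes}

Letting $L\to\infty$ in Theorem \ref{lower} gives the following counterpart of the lifting bounds in \cite{Ryu,MT,MBG}. It assumes convergence, which those bounds do not. In exchange it permits repeated evaluations of both kinds and uses only quadratics.

\begin{cor}
Fix $k$ of the $n$ terms. Suppose that a scheme with memory $\ell$ solves every quadratic problem in which these terms have Hessians $A_i\succeq I$ and the other terms vanish. Then $\ell\ge k-1$.
\end{cor}
\begin{proof}
The gradient of a vanishing term is zero and its proximal mapping is the identity. We thus obtain one scheme that solves $\mathcal Q_k(1,L)$ for every $L$. If $\ell\le k-2$, Theorem \ref{lower}(ii) gives $\rho_0\ge1$ as $L\to\infty$, contrary to \eqref{solve}.
\end{proof}

\section{Applications and Examples}\label{sec:apps}

\begin{example}[A repeated constraint]
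In the proof of Theorem \ref{cfl}, the terms $d_1$ and $d_3$ approach two copies of one constraint. The effect can be seen directly for \eqref{algz}. In $\R^2$, let both be the indicator function of the first coordinate axis, and take $d_2(x)=2(x_1+x_2)^2$ and $\gamma=1$. Then $L=8$ and the minimizer is $0$. If $z^k$ has first coordinate $\xi$, then
\[
x^k=(\xi,0),\qquad p^k=(-3\xi,0),\qquad v^k=\tfrac19(-11\xi,16\xi).
\]
So $z^{k+1}$ has first coordinate $-\frac{11}9\xi$, and the iterates diverge for $\xi\ne0$.
\end{example}

\begin{example}[Preconditioning]
A splitting is often used only to precondition $S$, in which case it need not converge. For two terms, take
\[
M=(I+tA_2)^{-1}(I+tA_1)^{-1},\qquad t=1/\sqrt{\mu L}.
\]
Then $I-2tMS$ is similar to the product of the two matrices $(I-tA_i)(I+tA_i)^{-1}$, so its spectral radius is at most $r^2$. The moduli of the eigenvalues of $MS$ therefore differ by a factor of at most $(1+r^2)/(1-r^2)\le\sqrt\kappa$. The next result rules out such a gain for three terms at fixed depth.
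\end{example}

\begin{prop}
Let $n\ge3$, and let $M$ be the linear part of a procedure with one input, one output and depth at most $q-1$. There is a problem of $\mathcal Q_n(\mu,L)$ in dimension $4$ for which $MS$ is singular or its eigenvalues satisfy
\[
\frac{\max|\lambda(MS)|}{\min|\lambda(MS)|}\ge\frac{\kappa-1}{40q^2}.
\]
\end{prop}
\begin{proof}
Let $F_0$ be the value of $MS$ on the scalar problem $A_i=\mu$. If $F_0=0$, take $A_i=\mu I$. Otherwise use the family from the proof of Theorem \ref{lower} with $m=3$.

The matrix $F(s)=MS$ has degree at most $q$. It acts on $\mathcal N$ as $F_0$ when $s=0$, and by \eqref{eps} it annihilates $\mathcal N$ when $s=-\varepsilon$. Put $\Lambda=\max_{[0,1]}\rho(F(s))\ge|F_0|$. Lemma \ref{count}, applied to $F/\Lambda$ with $\ell=1$, $\zeta_*=0$ and $R=e^2$, gives $|F_0|\le e^2q^2\varepsilon\Lambda$.

Since $e^2<8$, some $s\in(0,1)$ satisfies $|F_0|\le8q^2\varepsilon\rho(F(s))$. Take the direct sum of the corresponding symmetric problem and the scalar problem, and use $\varepsilon\le5/(\kappa-1)$.
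\end{proof}

\begin{example}[Random and periodic schemes]
Suppose that each iteration is drawn independently, with fixed probabilities, from finitely many procedures with memory $\ell$ and depth at most $q$, and that they share a readout. Random orders of the terms are an example. On quadratics, the means $\mathbb Ez^k$ follow the scheme that runs all the procedures in parallel and takes the weighted average. This scheme has the same memory and depth bound. Thus Theorem \ref{lower} applies to the means, provided that on every problem of the class they converge to a limit that is independent of $z^0$ and yields the minimizer.

Similarly, a schedule of step sizes with period $k$ is a single scheme of depth at most $kq$. Theorem \ref{lower} then bounds its progress per period.
\end{example}

\section{Concluding Remarks}\label{sec:end}

We have determined the order of the best speed and the best robustness of stationary splitting schemes on convex quadratics, as functions of their memory. With three or more terms and one vector, neither advantage of two-operator splitting survives. A second vector restores the $\sqrt\kappa$ rate, and robustness to arbitrary stiffness returns only at $n-1$ vectors. The lower bounds also apply to any class of convex problems or monotone inclusions that contains the quadratics used here. They rely only on the form \eqref{call}, so other functions of the individual Hessians, such as matrix exponentials, do not help either.

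The matching rates have been verified only for quadratics. We have not determined the optimal dependence on $\ell$ in Theorem \ref{lower}(ii), and we have shown that the constant in Theorem \ref{cfl} is sharp only for $q=1$. Line searches, coefficients computed from the iterates, nonperiodic schedules, and schemes whose limiting state depends on the starting point lie outside Definition \ref{def}.

\begin{thebibliography}{99}
\bibitem{ACGN} A. \AA kerman, E. Chenchene, P. Giselsson, E. Naldi: Splitting the forward-backward algorithm: a full characterization. arXiv:2504.10999 (2025).
\bibitem{ALGZ} A. Anshika, J. Li, D. Ghosh, X. Zhang: A three-operator splitting scheme derived from three-block ADMM. arXiv:2411.00166 (2024).
\bibitem{ASS} Y. Arjevani, S. Shalev-Shwartz, O. Shamir: On lower and upper bounds in smooth and strongly convex optimization. J. Mach. Learn. Res. 17 (2016).
\bibitem{BE} P. Borwein, T. Erd\'elyi: Polynomials and Polynomial Inequalities. Springer (1995).
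\bibitem{Cam} R. Campoy: A product space reformulation with reduced dimension for splitting algorithms. Comput. Optim. Appl. 83 (2022).
\bibitem{DY} D. Davis, W. Yin: A three-operator splitting scheme and its optimization applications. Set-Valued Var. Anal. 25 (2017).
\bibitem{DR} J. Douglas, H. H. Rachford: On the numerical solution of heat conduction problems in two and three space variables. Trans. Amer. Math. Soc. 82 (1956).
\bibitem{HW} E. Hairer, G. Wanner: Solving Ordinary Differential Equations II, 2nd edn. Springer (1996).
\bibitem{Hun} W. Hundsdorfer: A note on stability of the Douglas splitting method. Math. Comp. 67 (1998).
\bibitem{LM} P.-L. Lions, B. Mercier: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. 16 (1979).
\bibitem{MT} Y. Malitsky, M. K. Tam: Resolvent splitting for sums of monotone operators with minimal lifting. Math. Program. 201 (2023).
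\bibitem{MBG} M. Morin, S. Banert, P. Giselsson: Frugal splitting operators: representation, minimal lifting, and convergence. SIAM J. Optim. 34 (2024).
\bibitem{PR} D. W. Peaceman, H. H. Rachford: The numerical solution of parabolic and elliptic differential equations. J. Soc. Indust. Appl. Math. 3 (1955).
\bibitem{Pol} B. T. Polyak: Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys. 4 (1964).
\bibitem{Ryu} E. K. Ryu: Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. Math. Program. 182 (2020).
\bibitem{RV} E. K. Ryu, B. C. V\~u: Finding the forward-Douglas--Rachford-forward method. J. Optim. Theory Appl. 184 (2020).
\bibitem{Tan} A. Tannenbaum: Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. Internat. J. Control 32 (1980).
\bibitem{WS} B. Woodworth, N. Srebro: Tight complexity bounds for optimizing composite objectives. Advances in Neural Information Processing Systems 29 (2016).
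\bibitem{You} D. Young: On Richardson's method for solving linear systems with positive definite matrices. J. Math. and Phys. 32 (1953).
\end{thebibliography}

\end{document}
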